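# The number of stages needed for conditional selection in sparse high-dimensional multivariate regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in Gaussian multivariate regression by procedures which, at each stage, let every response use what its neighbours in the precision graph computed at the preceding stage. Chen and Jiang (2020) proposed a two-stage procedure of this form and argued that further stages are useless. We find the exact signal threshold for support recovery in $m$ stages. The lower bound holds for every standardized design. It is attained for incoherent designs when the error covariance has bounded eigenvalues and the sparsity, the number of responses and the neighbourhood sizes grow slowly. Over precision matrices with scaled condition number at most $\kappa$, the worst-case number of stages needed to reach the threshold of unrestricted procedures is determined to within one, and equals $(1+\ln 2)\kappa/4+O(1)$. Two stages suffice for all such matrices if and only if $\kappa\le 3$. Two examples with orthogonal designs show that the Chen–Jiang algorithm can need arbitrarily many passes, and that its second stage can destroy selection consistency under their stated conditions.

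**Keywords** Conditional models · Kantorovich inequality · Lower bound · Multivariate regression · Precision matrix · Selection consistency

## 1 Introduction

We work with the model

$$Y=X\mathcal B+E, \tag{1}$$

where $X$ is a fixed $n\times p$ design, $\mathcal B=(\beta_{kj})$ is a sparse $p\times q$ coefficient matrix, and the rows of $E$ are independent $N_q(\mathbf 0,\Sigma)$ vectors. The aim is to identify the nonzero entries of $\mathcal B$. The precision matrix $\Omega=\Sigma^{-1}=(\omega_{jl})$ defines a graph in which distinct responses $j$ and $l$ are neighbours if $\omega_{jl}\ne0$. The $j$th error has marginal variance $\sigma_j^2=\Sigma_{jj}$ and, given the other errors, conditional variance $\tau_j^2=1/\omega_{jj}$.

Many methods try to exploit the gap between these two variances. Rothman et al. (2010) and Yin and Li (2011) penalize the joint likelihood, and Wang (2015) penalizes conditional regressions. The two-stage sequential conditional selection (TSCS) procedure of Chen and Jiang (2020) first treats each response separately. It then adjusts each response by the residuals of its neighbours and selects again. At the end of their Sect. 2, these authors argue that iterating cannot help, because the variance has already fallen from $\sigma_j^2$ to $\tau_j^2$. They leave open a rigorous account of what the second stage gains.

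Two bodies of work bear on this question. The first concerns the limits of support recovery. Sharp results for independent noise or independent covariates are given by Butucea et al. (2018) and Ndaoud and Tsybakov (2020). Gao and Stoev (2020) find the boundary for coordinatewise thresholding under dependent noise. For correlated designs, Wainwright (2009) and Gao and Aragam (2025) bound the sample complexity, and Jin et al. (2014) obtain sharp Hamming error exponents by testing small connected subgraphs. These results do not quantify the value of an additional conditioning stage.

The second concerns local computation in the sense of Linial (1992). Statistical lower bounds for local algorithms are known in block models; see Cai et al. (2016). For distributed convex optimization, the number of rounds needed grows as the square root of the condition number (Arjevani and Shamir 2015). We know of no corresponding result for selection in model (1).

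In this article, we show that the signal threshold of the best $m$-stage procedure is $\{2\ln p/(nJ_m)\}^{1/2}$, where $J_m$ is an explicit function of $\Omega$. The lower bound needs only a standardized design, and the matching upper bound needs conditions C1–C3 of Sect. 3. The main result compares $J_m$ with the value $J_\infty$ for unrestricted procedures. Over matrices with scaled condition number at most $\kappa$, the smallest efficiency $J_m/J_\infty$ is exactly

$$1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2m},$$

up to and including the first $m$ at which this exceeds $1/2$. After that it follows a linear function of $m$, to within one stage, and reaches one at $m=(1+\ln2)\kappa/4+O(1)$. Thus the number of stages needed is bounded independently of $q$, but the square-root acceleration familiar from optimization is impossible.

Section 2 defines the procedures, and Sect. 3 states the general results. Section 4 treats autoregressive errors and the TSCS algorithm itself. Proofs are in the Appendix.

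## 2 Multi-stage conditional selection procedures

Write $\boldsymbol x_k$, $\boldsymbol y_j$, $\boldsymbol e_j$ and $\boldsymbol\beta_j$ for columns of $X$, $Y$, $E$ and $\mathcal B$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\boldsymbol x_k\|^2=n$. Let $s_{0j}=\{k:\beta_{kj}\ne0\}$. For $s\ge1$ and $a>0$, let $\Theta(s,a)$ consist of the matrices with $|s_{0j}|\le s$ for all $j$ whose nonzero entries are at least $a$ in absolute value. Let $N_m(j)$ be the set of responses at graph distance at most $m-1$ from $j$.

**Definition.** An *$m$-stage procedure* computes a message for each response at each stage.

- At stage 1, the message of $j$ is a function of $\boldsymbol y_j$.
- At each later stage, it is a function of $\boldsymbol y_j$ and the earlier messages of $j$ and its neighbours.
- The message at stage $m$ determines the estimate $\hat s_{0j}$.

The messages are of unlimited size and the functions are arbitrary measurable maps. They may depend on $X,\Omega,s,a$ and a common random seed. They may also depend on a global summary $W(Y)$ taking at most $K$ values, where $\ln K=o(\ln p)$.

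By induction, $\hat s_{0j}$ depends on $Y$ only through $W$ and the columns in $N_m(j)$. We use $m=\infty$ for unrestricted procedures and put $N_\infty(j)=\{1,\dots,q\}$.

The second stage of TSCS selects covariates for

$$\hat{\boldsymbol y}_j=\boldsymbol y_j-\sum_{l\ne j}\hat\xi_{jl}\boldsymbol z_l, \tag{2}$$

where $\boldsymbol z_l$ is the current residual of response $l$ and $\hat\xi_{jl}$ estimates $\xi_{jl}=-\omega_{jl}/\omega_{jj}$. With the true $\Omega$ supplied, TSCS is therefore a two-stage procedure, and each iteration adds one stage. The same holds with an estimate of $\Omega$ that is supported on the true graph and takes $p^{o(1)}$ values. Each proximal gradient step for the $\ell_1$-penalized likelihood with given $\Omega$ is also one stage, with or without momentum.

The following $m$-stage algorithm will attain our lower bound. It combines the debiasing step of Zhang and Zhang (2014) with a local chi-square test in the spirit of Jin et al. (2014). Its inputs are the data, the graph, an eigenvalue bound $M$ and a constant $\epsilon>0$.

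**Algorithm $\mathcal L_m$**

**Stage 1:** For each $j$, let $\hat{\boldsymbol\beta}_j$ minimize $\|\boldsymbol y_j-X\boldsymbol b\|^2/(2n)+\lambda\|\boldsymbol b\|_1$, where $\lambda=4\sqrt{M\ln p/n}$. Compute
$$\boldsymbol z_j=\boldsymbol y_j-X\hat{\boldsymbol\beta}_j,\qquad u_{kj}=\sqrt n\,\hat\beta_{kj}+\boldsymbol x_k^\top\boldsymbol z_j/\sqrt n .$$

**Stages $2,\dots,m$:** Each response collects everything held by its neighbours.

**Output:** With $N=N_m(j)$, put $\hat\Sigma_{NN}=(\boldsymbol z_l^\top\boldsymbol z_{l'}/n)_{l,l'\in N}$ and $\boldsymbol u_{kN}=(u_{kl})_{l\in N}$. Include $k$ in $\hat s_{0j}$ if and only if $\hat\Sigma_{NN}$ is invertible,
$$|u_{kj}|>\sqrt{\frac{\ln p}{2M}}\quad\text{and}\quad\|\hat\Sigma_{NN}^{-1/2}\boldsymbol u_{kN}\|>\Big(1+\frac\epsilon2\Big)\sqrt{2\ln p}. \tag{3}$$

Stages measure the depth of conditioning and not the running time. A method that pools all responses at once falls under $m=\infty$.

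## 3 Theoretical properties of multi-stage procedures

Call a number *admissible* if it is zero or has absolute value at least one. Call a vector admissible if all its coordinates are. Define

$$J_m=\min_j\ \min\big\{\boldsymbol v^\top\Omega\boldsymbol v:\ \boldsymbol v\in\mathbb R^q,\ v_j\ne0,\ v_l\text{ is admissible for all }l\in N_m(j)\big\}. \tag{4}$$

Minimizing over the coordinates outside $N=N_m(j)$ turns the objective into $\boldsymbol v_N^\top\Sigma_{NN}^{-1}\boldsymbol v_N$. It follows from (4) that

$$\frac1{\max_j\sigma_j^2}=J_1\le J_2\le\cdots\le J_q=J_\infty\le\frac1{\max_j\tau_j^2}.$$

Quantities like $J_\infty$ appear in multiuser detection (Verdú 1986), in Wainwright (2009) and in Jin et al. (2014). The relation of $J_m$ to $J_\infty$ resembles that of the column distance to the free distance of a convolutional code.

Let $D=\max_j|N_m(j)|$ and $\mu=\max_{k\ne k'}|\boldsymbol x_k^\top\boldsymbol x_{k'}|/n$. For the upper bound we use the following conditions.

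**C1** The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a constant $M$.

**C2** $\ln(sq)=o(\ln p)$ and $D=o(\ln p)$.

**C3** $Ds\ln p=o(n)$ and $\sqrt D\,s\mu\to0$.

For example, suppose that $\ln p\asymp n^c$ with $0<c<1/3$, $s=O(n^{1/6})$ and $q=o(\ln p)$, in line with conditions A1 and B1 of Chen and Jiang (2020). Then C2 and C3 hold for every $m$ provided $\mu=O(\sqrt{\ln p/n})$, as is the case with high probability for independent Gaussian covariates. If $m$ and the degrees of the graph are bounded, $q$ may greatly exceed $n$.

**Theorem 1** *Let $n,p\to\infty$, let $1\le m\le\infty$, and fix $\epsilon\in(0,1)$. Put $a_m=\{2\ln p/(nJ_m)\}^{1/2}$.*

(i) *If $a\le(1-\epsilon)a_m$, then for every standardized design, every $\Omega$ and every $m$-stage procedure,*
$$\inf_{\mathcal B\in\Theta(s,a)}P(\hat s_{0j}=s_{0j},\ j=1,\dots,q)\to0 .$$

(ii) *If $a\ge(1+\epsilon)a_m$ and C1–C3 hold, then for Algorithm $\mathcal L_m$ this infimum tends to one.*

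The threshold involves $nJ_m$, so $J_m/J_\infty$ is an efficiency on the scale of sample size. We now ask how small it can be. The *scaled condition number* $\kappa(\Omega)$ is the infimum of $\lambda_{\max}(\Lambda\Omega\Lambda)/\lambda_{\min}(\Lambda\Omega\Lambda)$ over positive diagonal matrices $\Lambda$. It does not depend on the units of the responses and never exceeds the ordinary condition number. For $\kappa>1$, let

$$\eta_m(\kappa)=\inf\{J_m/J_\infty:\ q\ge1,\ \kappa(\Omega)\le\kappa\},\qquad m^*(\kappa)=\min\{m:\eta_m(\kappa)=1\}.$$

Put $\theta=(\kappa-1)/(\kappa+1)$, let $L$ be the least positive integer with $\theta^{2L}<1/2$, and define

$$\psi_m=\begin{cases}1-\theta^{2m},&m\le L,\\ 1-\theta^{2L}+(m-L)(1-\theta),&m>L.\end{cases}$$

**Theorem 2** *For every $\kappa>1$ the following hold.*

(i) *If $m\le L$, then $\eta_m(\kappa)=1-\theta^{2m}$.*

(ii) *If $m>L$, then $\min(1,\psi_{m-1})\le\eta_m(\kappa)\le\min(1,\psi_m)$.*

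(iii) *With $m_0=L+\lceil\theta^{2L}/(1-\theta)\rceil$, we have $m^*(\kappa)\in\{m_0,m_0+1\}$. Consequently,*
$$m^*(\kappa)=\frac{1+\ln2}{4}\,\kappa+O(1)\qquad(\kappa\to\infty).$$

(iv) *For two stages,*
$$\eta_2(\kappa)=\begin{cases}1,&\theta\le1/2,\\ 5/4-\theta^2,&1/2<\theta<1/\sqrt2,\\ 1-\theta^4,&\theta\ge1/\sqrt2 .\end{cases}$$
*In particular, $\eta_2(\kappa)=1$ if and only if $\kappa\le3$.*

The lower bounds on efficiency hold for all graphs, and the examples that match them are paths. The case $m=1$ follows from the inequality of Kantorovich (1948), of which (i) is a multi-stage extension.

The factor $\theta^{2m}$ is the classical rate of steepest descent. For an orthogonal design and known $\Omega$, accelerated gradient methods optimize the $\ell_1$-penalized likelihood to relative accuracy $\delta$ in $O(\sqrt\kappa\ln(1/\delta))$ stages (Nesterov 2013). Selection admits no such acceleration. Since $\psi_m\le m(1-\theta^2)\le4m/\kappa$, even a fixed fraction of full efficiency requires order $\kappa$ stages in the worst case.

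The idea of the proof is to cut a least favourable vector in (4) into shells around $j$. Each of the first $m$ shells, and each of their partial sums, is admissible. Changing the signs of alternate shells, a device from matrix scaling (Forsythe and Straus 1955), limits how strongly consecutive shells can cancel. Geometric weights then combine these constraints into a bound on $J_m$.

## 4 Examples

*Autoregressive errors*

The extremal matrices in Theorem 2 have unequal variances. The need for order $\kappa$ stages already arises in a standard model with unit variances.

**Theorem 3** *Let $\Sigma=(\rho^{|j-l|})$ with $0<\rho<1$ and $q\ge2$. Then*
$$J_m=\min\Big\{1+\{\min(m,q)-1\}\frac{1-\rho}{1+\rho},\ \frac1{1-\rho^2}\Big\}.$$
*The least $m$ with $J_m=J_\infty$ is $\min\{q,\ 1+\lceil\rho^2/(1-\rho)^2\rceil\}$.*

Here $\max_j\tau_j^2=1-\rho^2$, so for large $q$ the conditional variance benchmark is attainable. However, the number of stages required is of the order of the square of the correlation length. It is about $\kappa/4$ for $\rho$ near one, where $\kappa=\{(1+\rho)/(1-\rho)\}^2$ is the limit of the ordinary condition number as $q\to\infty$. For $q\ge3$, two stages suffice exactly when $\rho\le1/2$.

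One of the correlation matrices simulated by Chen and Jiang (2020) has $\rho=0.8$ and $q=20$. With unit variances it gives $J_m/J_\infty=\min\{1,(m+8)/25\}$. One stage has efficiency 36%, the best two-stage procedure has 40%, and full efficiency takes 17 stages.

*The TSCS algorithm*

We now consider TSCS itself, with $\Omega$ estimated by its own $\Omega$-step. Pass 1 is its Stage I, and each later pass is a run of its Stage II. Let $p=\lfloor n/2\rfloor$, and let $X$ have centred columns with $X^\top X=nI$. The extended BIC (EBIC) parameters are the recommended ones: $\gamma=1-\ln n/(2\ln p)$ in the $\mathcal B$-step and $\gamma=1-\ln n/(4\ln q)$ in the $\Omega$-step.

**Proposition 1** *Fix $q\ge3$ and let $\Sigma=(0.8^{|j-l|})$. Let $\beta_{1j}=1$ for all $j$, $\beta_{21}=1$, and $\beta_{2j}=0.95\sqrt{2\ln p/n}$ for $j\ge2$, the other entries being zero. With probability tending to one, each pass $m\le q$ returns $\hat s_{0j}=\{1,2\}$ for $j\le m$ and $\hat s_{0j}=\{1\}$ for $j>m$. Hence the support is first recovered at pass $q$.*

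**Proposition 2** *Let $q=2$, with unit variances and correlation $0.95$, and let $s=\lfloor n^{1/7}\rfloor$. Let $s_{01}=\{1,\dots,s\}$ and $s_{02}=\{s+1\}$, with all nonzero coefficients equal to one. Then conditions A1–A4 of Chen and Jiang (2020) hold. With probability tending to one, pass 1 recovers both supports and the graph, while pass 2 returns $\hat s_{02}\ne s_{02}$.*

Proposition 2 shows that Theorem 1(ii) of Chen and Jiang (2020) is false as stated. The residual $\boldsymbol z_1$ is orthogonal to the covariates selected for response 1. In those directions the adjustment (2) removes no noise, yet the EBIC threshold is lowered as though it did. The example has $\ln s/\ln p\to1/7$, which their condition A1 permits. It does not address the subcase in which $\ln p$ grows as a power of $n$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

(i) Let $j$ and $\boldsymbol v$ attain (4), and put $N=N_m(j)$. Then $\boldsymbol v_N^\top\Sigma_{NN}^{-1}\boldsymbol v_N=J_m$. Let $\mathcal B^{(k)}$ have entries $\beta_{kl}=av_l$ for $l\in N$ and zeros elsewhere. It belongs to $\Theta(s,a)$ and has $s_{0j}=\{k\}$.

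Let $P_k$ be the joint law of the seed and the columns $Y_N$ under $\mathcal B^{(k)}$, and let $P_0$ be their law under $\mathcal B=0$. The two laws of $Y_N$ are Gaussian with a common covariance, and their means are at Mahalanobis distance $a\sqrt{nJ_m}$.

Let $A_k$ be the set of values of the seed and $Y_N$ for which some value of $W$ gives the output $\hat s_{0j}=\{k\}$. Each point lies in at most $K$ of these sets, so $P_0(A_k)\le K/p$ for some $k$. By the Neyman–Pearson lemma, the probability of correct selection under $\mathcal B^{(k)}$ is at most

$$P_k(A_k)\le\Phi\big(a\sqrt{nJ_m}-\Phi^{-1}(1-K/p)\big),$$

where $\Phi$ is the standard normal distribution function. Since $\Phi^{-1}(1-K/p)=(1+o(1))\sqrt{2\ln p}$, this tends to zero.

(ii) Each bound below holds with probability tending to one, uniformly over $\Theta(s,a)$.

*Step 1: the Lasso.* We follow the argument of Bickel et al. (2009). Except with probability $2q/p$, we have $\max_j\|X^\top\boldsymbol e_j\|_\infty/n\le\lambda/2$. On this event, with $\boldsymbol\delta=\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j$ and $S=s_{0j}$, optimality gives

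$$\|X\boldsymbol\delta\|^2/n+\lambda\|\boldsymbol\delta_{S^c}\|_1\le3\lambda\|\boldsymbol\delta_S\|_1 .$$

Thus $\|\boldsymbol\delta\|_1\le4\sqrt s\|\boldsymbol\delta_S\|$. Once $32s\mu\le1$, it follows that $\|X\boldsymbol\delta\|^2/n\ge\|\boldsymbol\delta\|^2-\mu\|\boldsymbol\delta\|_1^2\ge\|\boldsymbol\delta_S\|^2/2$. Hence $\|\boldsymbol\delta\|_1\le24s\lambda$ and $\|X\boldsymbol\delta\|^2/n\le18s\lambda^2$.

Put $g_{kj}=\boldsymbol x_k^\top\boldsymbol e_j/\sqrt n$. Then $|u_{kj}-\sqrt n\beta_{kj}-g_{kj}|\le24\sqrt n\,\mu s\lambda$. By C3, uniformly in $k$ and $N=N_m(j)$,

$$\|\boldsymbol u_{kN}-\sqrt n\boldsymbol\beta_{kN}-\boldsymbol g_{kN}\|=o(\sqrt{\ln p}). \tag{5}$$

*Step 2: the covariance estimate.* The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). Apply this to $E_N\Sigma_{NN}^{-1/2}$ for each of the $q$ neighbourhoods, with $t^2=2\ln p$. The residual columns differ from $E_N$ by a matrix of squared Frobenius norm at most $18nDs\lambda^2=o(n)$. Therefore $\hat\Sigma_{NN}-\Sigma_{NN}\to0$ in operator norm, uniformly in $j$. By C1, replacing $\hat\Sigma_{NN}$ by $\Sigma_{NN}$ changes the second statistic in (3) by a factor $1+o(1)$.

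*Step 3: the tests.* Let $R_{kj}=\|\Sigma_{NN}^{-1/2}\boldsymbol g_{kN}\|$. Gaussian concentration gives $P(R_{kj}>\sqrt D+t)\le e^{-t^2/2}$. There are $pq$ pairs $(k,j)$, and at most $sq^2$ of them have row $k$ of $\mathcal B$ nonzero. By C2 and union bounds,

$$\max_{k,j}R_{kj}\le(1+o(1))\sqrt{2\ln p},\qquad\max_{k,j:\ \text{row }k\text{ nonzero}}R_{kj}=o(\sqrt{\ln p}).$$

Also $|g_{kj}|\le\sqrt MR_{kj}$. We combine these bounds with (5) in three cases.

- If row $k$ is zero, the second test in (3) fails.
- If row $k$ is nonzero and $\beta_{kj}=0$, then $|u_{kj}|=o(\sqrt{\ln p})$ and the first test fails.
- If $\beta_{kj}\ne0$, then $J_m\le M$ gives $\sqrt n|\beta_{kj}|\ge\sqrt{2\ln p/M}$, so the first test is passed. By (4), $\|\Sigma_{NN}^{-1/2}\sqrt n\boldsymbol\beta_{kN}\|\ge a\sqrt{nJ_m}\ge(1+\epsilon)\sqrt{2\ln p}$, so the second is passed too. ∎

### A.2 Proof of Theorem 2

*Step 1: shells.* Let $\kappa(\Omega)\le\kappa$. After multiplying $\Omega$ by a constant, we may assume $J_\infty=1$. Let $j$ and $\boldsymbol v$ attain (4). For $0\le r<m$, let $\boldsymbol v^{(r)}$ agree with $\boldsymbol v$ at distance $r$ from $j$ and vanish elsewhere. Put $\boldsymbol v^{(m)}=\boldsymbol v-\sum_{r<m}\boldsymbol v^{(r)}$. Two of these vectors are $\Omega$-orthogonal whenever their indices differ by at least two.

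Suppose that $\boldsymbol v^{(r)}=\mathbf 0$ for some $r<m$. Then $r\ge1$, and $\sum_{i<r}\boldsymbol v^{(i)}$ is nonzero, admissible and $\Omega$-orthogonal to the rest of $\boldsymbol v$. In that case $J_m\ge1$ and all the claimed lower bounds hold. We therefore assume that these shells are nonzero.

Define

$$d_r=\boldsymbol v^{(r)\top}\Omega\boldsymbol v^{(r)},\qquad c_r=-\boldsymbol v^{(r)\top}\Omega\boldsymbol v^{(r+1)},\qquad Q_r=\sum_{i=0}^r(d_i-2c_{i-1}),$$

with $c_{-1}=Q_{-1}=0$. Here $Q_r$ is the value of the quadratic form at $\sum_{i\le r}\boldsymbol v^{(i)}$. Admissibility gives

$$d_r\ge1\ \text{ and }\ Q_r\ge1\quad(0\le r<m),\qquad Q_m=J_m. \tag{6}$$

*Step 2: changing signs.* For real $f_0,\dots,f_m$, put $\boldsymbol w=\sum f_r\boldsymbol v^{(r)}$ and $\tilde{\boldsymbol w}=\sum(-1)^rf_r\boldsymbol v^{(r)}$. Their coordinates have the same absolute values, so $\|\Lambda^{-1}\boldsymbol w\|=\|\Lambda^{-1}\tilde{\boldsymbol w}\|$ for every positive diagonal $\Lambda$. Hence $\tilde{\boldsymbol w}^\top\Omega\tilde{\boldsymbol w}\le\kappa\,\boldsymbol w^\top\Omega\boldsymbol w$. Expanding both sides yields

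$$\theta\sum_{r=0}^md_rf_r^2-2\sum_{r=1}^{m}c_{r-1}f_{r-1}f_r\ge0. \tag{7}$$

*Step 3: lower bounds.* Fix $i\le m$. Take $f_r=\theta^{i-r}$ for $r\le i$ and $f_r=1$ for $r>i$. For $r\le i$, the terms of (7) with index $r$ add up to $\theta^{2(i-r)+1}(Q_r-Q_{r-1})$. For $r>i$, they add up to $Q_r-Q_{r-1}-(1-\theta)d_r$. Summation by parts and (6) give

$$\sum_{r=0}^i\theta^{2(i-r)}(Q_r-Q_{r-1})=Q_i-(1-\theta^2)\sum_{r=0}^{i-1}\theta^{2(i-1-r)}Q_r\le Q_i-(1-\theta^{2i}).$$

Substituting in (7), we obtain

$$Q_m\ge(1-\theta)Q_i+\theta(1-\theta^{2i})+(1-\theta)\sum_{r=i+1}^md_r. \tag{8}$$

The choice $i=m$ gives $J_m\ge1-\theta^{2m}$. If $m>L$, take $i=L$ and use (6) together with $d_m\ge0$. This gives

$$J_m\ge1-\theta^{2L+1}+(m-1-L)(1-\theta)\ge\psi_{m-1}.$$

The lower bounds in (i) and (ii) follow.

*Step 4: extremal matrices.* Take $m+1$ responses, labelled $0,\dots,m$. Let $h_r=\max(\theta^r,2^{-1/2})$ for $r<m$, and $h_m=(1-\theta^2)^{-1/2}$. Define a tridiagonal $\Omega$ by

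$$\boldsymbol v^\top\Omega\boldsymbol v=\sum_{r=0}^{m-1}T_r,\qquad T_r=b_r^2+b_{r+1}^2-2\theta b_rb_{r+1},\qquad b_r=h_rv_r .$$

This form lies between $1-\theta$ and $1+\theta$ times the diagonal form $\sum_r(b_r^2+b_{r+1}^2)$. Thus $\Omega$ is positive definite and $\kappa(\Omega)\le\kappa$. Moreover,

$$T_r=(1-\theta^2)b_r^2+(b_{r+1}-\theta b_r)^2, \tag{9}$$

and the same identity holds with $b_r$ and $b_{r+1}$ interchanged.

We claim that $J_\infty\ge1$. Let $\boldsymbol v\ne\mathbf 0$ be admissible. If $v_m\ne0$, then $T_{m-1}\ge(1-\theta^2)h_m^2=1$. Otherwise, take a maximal run $i,\dots,t$ of nonzero coordinates, so that $t<m$. If $i\ge1$, then $T_{i-1}+T_t=b_i^2+b_t^2\ge1$. If $i=0$, then by (9),

$$\sum_{r=0}^tT_r\ge(1-\theta^2)\sum_{r=0}^{t-1}\theta^{2r}+\theta^{2t}=1 .$$

This proves the claim.

Now use $j=0$ in (4), with $v_r=1$ for $r<m$ and $b_m=\theta h_{m-1}$. By (9),

$$J_m\le(1-\theta^2)\sum_{r=0}^{m-1}h_r^2+\sum_{r=0}^{m-2}(h_{r+1}-\theta h_r)^2 .$$

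For $m\le L$, the right side equals $1-\theta^{2m}$. For $m>L$, the first term equals $1-\theta^{2L}+(m-L)(1-\theta^2)/2$. The second sum then has $m-L$ nonzero terms, each at most $(1-\theta)^2/2$. Hence $J_m\le\psi_m$ in both cases. Since $\eta_m\le1$ always, (i) and (ii) are proved.

*Step 5: part (iii).* The integer $m_0$ is the least $m$ with $\psi_m\ge1$. So $\eta_m<1$ for $m<m_0$, and $\eta_{m_0+1}=1$. From $\ln(1/\theta)=2/\kappa+O(\kappa^{-3})$ we get $L=\kappa(\ln2)/4+O(1)$. From $\theta^2/2\le\theta^{2L}<1/2$ we get $\theta^{2L}/(1-\theta)=\kappa/4+O(1)$.

*Step 6: part (iv).* If $\theta^2\ge1/2$, then $L\ge2$ and (i) applies. Let $\theta^2<1/2$. Taking $(f_0,f_1,f_2)=(1/2,\theta,1)$ in (7) gives $d_0/4+\theta^2d_1+d_2-c_0-2c_1\ge0$. Subtract this expression from $Q_2=d_0+d_1+d_2-2c_0-2c_1$ and use (6):

$$J_2\ge\tfrac12Q_1+\tfrac14d_0+(\tfrac12-\theta^2)d_1\ge\tfrac54-\theta^2 .$$

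Together with the case set aside in Step 1, this shows $\eta_2\ge\min(1,5/4-\theta^2)$.

For the converse, let $1/2<\theta<2^{-1/2}$, $\alpha=(\theta^2-1/4)^{1/2}$ and $b=v_2/\sqrt{1-\theta}$. Set

$$\boldsymbol v^\top\Omega\boldsymbol v=v_0^2+v_1^2+b^2-v_0v_1-2\alpha v_1b .$$

In the variables $(v_0,v_1,b)$ the eigenvalues are $1$ and $1\pm\theta$, so $\kappa(\Omega)\le\kappa$. An admissible vector with $v_2\ne0$ has value at least $(1-\theta)b^2\ge1$. A nonzero admissible vector with $v_2=0$ has value $v_0^2+v_1^2-v_0v_1\ge1$. Thus $J_\infty\ge1$, whereas $(v_0,v_1,b)=(1,1,\alpha)$ gives $J_2\le1-\alpha^2=5/4-\theta^2$. ∎

### A.3 Proof of Theorem 3

Each $N=N_m(j)$ is an interval $\{i,\dots,t\}$. The tridiagonal form of $\Sigma_{NN}^{-1}$ gives

$$(1-\rho^2)\boldsymbol v_N^\top\Sigma_{NN}^{-1}\boldsymbol v_N=\rho\sum_{l=i}^{t-1}(v_l-v_{l+1})^2+(1-\rho)^2\sum_{l=i}^tv_l^2+\rho(1-\rho)(v_i^2+v_t^2).$$

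Replacing an admissible $\boldsymbol v_N$ by the indicator of its support increases no term. The indicator of $N$ gives the value $1-\rho^2+(|N|-1)(1-\rho)^2$.

For a nonempty proper subset of $N$, consider a maximal run. One of its ends borders a zero and contributes $\rho$, and the other contributes at least $\rho(1-\rho)$. The value is therefore at least $\rho+\rho(1-\rho)+(1-\rho)^2=1$. When $|N|\ge2$, a single endpoint of $N$ attains this value.

Finally, $|N_m(j)|\ge\min(m,q)$, with equality for $j=1$. This proves the formula for $J_m$. Its first term is at least its second exactly when $\min(m,q)-1\ge\rho^2/(1-\rho)^2$, which gives the last assertion. ∎

### A.4 Proofs of Propositions 1 and 2

In both examples $q$ and $\Sigma$ are fixed. Let $U$ index the nonzero rows of $\mathcal B$, so that $|U|=O(n^{1/7})$. Let $H$ be the projection onto the corresponding columns of $X$. Call a pass *regular* if, with probability tending to one, it selects nonrandom subsets of $U$ that include every coefficient equal to one.

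**Lemma 1** *In either example, the $\Omega$-step of a regular pass selects every true edge with probability tending to one, and $\hat\Omega=\Omega+O_P(n^{-1/4})$.*

*Proof* Write $S(B)=(Y-XB)^\top(Y-XB)/n$ and $S_0=E^\top(I-H)E/n=\Sigma+O_P(n^{-1/2})$. Every $B$ whose nonzero rows lie in $U$ satisfies $S(B)\succeq S_0$. Let $B^\circ$ be $\mathcal B$ with the unselected entries set to zero. Then

$$\operatorname{tr}\{S(B^\circ)-S_0\}=O_P\{(\ln p+|U|)/n\}=O_P(n^{-1/2}).$$

The least squares residual matrix $Z$ satisfies $Z^\top Z/n\succeq S_0$ and $\operatorname{tr}(Z^\top Z/n)\le\operatorname{tr}S(B^\circ)$. Hence $Z^\top Z/n\to\Sigma$ in probability. Each scaled Lasso estimate $\hat\tau_j^2$ lies between the mean squared residual of the least squares regression of $\boldsymbol z_j$ on the other columns and $\|\boldsymbol z_j\|^2/n$. It is therefore bounded away from zero and infinity in probability.

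Suppose that the current edge set omits a true edge at $j$. The population residual of error $j$ on its current neighbours is then correlated with some other error. There are finitely many edge sets, so with probability tending to one the largest pairwise score in the $\Omega$-step is at least $cn$ for a constant $c>0$. Adding the corresponding pair lowers one residual sum of squares by a fixed fraction. This lowers the first term of the EBIC by order $n$, while the penalty changes by $O(\ln n)$. So the search cannot stop before all true edges are included.

The pair $(B^\circ,\Omega)$ is thus feasible in the final likelihood maximization, and

$$\operatorname{tr}(\hat\Omega S_0)-\ln\det\hat\Omega\le\operatorname{tr}\{\Omega S(B^\circ)\}-\ln\det\Omega=q+\ln\det S_0+O_P(n^{-1/2}).$$

The eigenvalues $\nu_i$ of $\hat\Omega S_0$ therefore satisfy $\sum_i(\nu_i-1-\ln\nu_i)=O_P(n^{-1/2})$. This gives $\nu_i=1+O_P(n^{-1/4})$, and the lemma follows. ∎

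**Lemma 2** *In either example, consider response $j$ in pass 1 or in a pass following a regular one. In the former case put $\hat{\boldsymbol y}_j=\boldsymbol y_j$ and $\zeta=\sigma_j$. In the latter use (2) and put $\zeta=\tau_j$. Let $t_k=\boldsymbol x_k^\top\hat{\boldsymbol y}_j/\sqrt n$ and fix $c>0$. With probability tending to one:*

(a) *every $k$ with $\beta_{kj}=1$ is selected, and no $k\notin U$ is selected;*

(b) *any other $k$ is selected if $t_k^2\ge2(1+c)\zeta^2\ln p$, and is not selected if $t_k^2\le2(1-c)\zeta^2\ln p$.*

*Proof* By orthogonality, the $\mathcal B$-step examines covariates in decreasing order of $|t_k|$. The EBIC penalty is $2\ln p$ per covariate. After the first covariate, the search therefore stops as soon as the next $t_k^2$ falls below $\mathrm{RSS}\cdot(1-p^{-2/n})$, where RSS is the current residual sum of squares.

Put $\boldsymbol w=\boldsymbol e_j$ in pass 1, and $\boldsymbol w=\boldsymbol e_j-\sum_{l\ne j}\xi_{jl}\boldsymbol e_l$ otherwise. Then $\boldsymbol w\sim N(\mathbf 0,\zeta^2I)$. By Lemma 1, $(I-H)(\hat{\boldsymbol y}_j-\boldsymbol w)$ is a combination of the vectors $(I-H)\boldsymbol e_l$ with coefficients $O_P(n^{-1/4})$. The normal tail bound gives

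$$P\Big\{\max_k(\boldsymbol x_k^\top\boldsymbol w)^2/n>\zeta^2\big(2\ln p-\tfrac12\ln\ln p\big)\Big\}=O\{(\ln p)^{-1/4}\}.$$

Hence $\|(I-H)\hat{\boldsymbol y}_j\|^2/n=\zeta^2+O_P(n^{-1/4})$ and, with probability tending to one,

$$\max_{k\notin U}t_k^2\le\zeta^2\big(2\ln p-\tfrac13\ln\ln p\big). \tag{10}$$

Uniformly in $k$, we have $t_k=\sqrt n+O_P(\sqrt{\ln p})$ if $\beta_{kj}=1$, and $t_k=O_P(\sqrt{\ln p})$ otherwise. The unit coefficients are thus examined first. All are kept, because the stopping threshold is then $O_P(|U|\ln p)=o_P(n)$. Afterwards, as long as only members of $U$ have been added, $\mathrm{RSS}/n=\zeta^2+O_P(n^{-1/4})$. The threshold is then $2\zeta^2\ln p+o_P(1)$, which together with (10) proves the lemma. ∎

*Proof of Proposition 1* In pass 1, $t_2/\sqrt{2\ln p}\to0.95$ in probability for every $j\ge2$, so Lemma 2 gives the claim for $m=1$.

Assume the claim for pass $m$, which is then regular. We have $\boldsymbol x_2^\top\boldsymbol z_l=0$ for $l\le m$, and $\boldsymbol x_2^\top\boldsymbol z_l=\boldsymbol x_2^\top\boldsymbol y_l$ for $l>m$. Let $i$ be the number of neighbours of $j$ that exceed $m$.

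For $1<j<q$, both neighbours have $\xi_{jl}=20/41$, and $\tau_j^2=9/41$. In pass $m+1$, therefore,

$$\frac{t_2}{\tau_j\sqrt{2\ln p}}\to\frac{0.95\,(41-20i)}{3\sqrt{41}}$$

in probability. The limit is approximately $2.03$, $1.04$ and $0.05$ for $i=0,1,2$. For $j=q$, we have $\xi_{q,q-1}=0.8$ and $\tau_q=0.6$, and the limits are approximately $1.58$ and $0.32$ for $i=0,1$. By Lemma 2, covariate 2 is selected exactly for $j\le m+1$. This completes the induction. ∎

*Proof of Proposition 2* Condition A1 holds because $\ln p\le\ln n$ and $1/7<1/6$. By orthogonality, the two sides of A2 are $1$ and $0$, the left side of A3 is $1$, and the ratio in A4 is at least $n/(s\ln p)\to\infty$.

In pass 1, the statistics $t_k$ with $k\in U$ and $\beta_{kj}=0$ are at most $s$ standard normal variables. Their squares are at most $(2/7+o_P(1))\ln p$, so Lemma 2 shows that both supports are recovered. By Lemma 1, the only possible edge is selected, and the graph is recovered too.

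In pass 2, $\boldsymbol x_k^\top\boldsymbol z_1=0$ for $k\le s$. For response 2, the statistics $t_k=\boldsymbol x_k^\top\boldsymbol e_2/\sqrt n$, $k\le s$, are therefore independent standard normal variables, and

$$\max_{k\le s}t_k^2=(2/7+o_P(1))\ln p .$$

Since $2\tau_2^2=0.195<2/7$, Lemma 2 shows that at least one of these irrelevant covariates is selected with probability tending to one. ∎

## References

Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems*, *28*.

Bickel, P. J., Ritov, Y., Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, *37*, 1705–1732.

Butucea, C., Ndaoud, M., Stepanova, N. A., Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, *46*, 1837–1875.

Cai, T. T., Liang, T., Rakhlin, A. (2016). Inference via message passing on partially labeled stochastic block models. arXiv:1603.06923.

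Chen, Z., Jiang, Y. (2020). A two-stage sequential conditional selection approach to sparse high-dimensional multivariate regression models. *Annals of the Institute of Statistical Mathematics*, *72*, 65–90.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Forsythe, G. E., Straus, E. G. (1955). On best conditioned matrices. *Proceedings of the American Mathematical Society*, *6*, 340–345.

Gao, M., Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, Z., Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, *26*, 2605–2638.

Jin, J., Zhang, C.-H., Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, *15*, 2723–2772.

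Kantorovich, L. V. (1948). Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk*, *3*(6), 89–185.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing*, *21*, 193–201.

Ndaoud, M., Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, *66*, 2517–2532.

Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Mathematical Programming*, *140*, 125–161.

Rothman, A. J., Levina, E., Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *Journal of Computational and Graphical Statistics*, *19*, 947–962.

Verdú, S. (1986). Optimum multiuser asymptotic efficiency. *IEEE Transactions on Communications*, *34*, 890–897.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, *55*, 5728–5741.

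Wang, J. (2015). Joint estimation of sparse multivariate regression and conditional graphical models. *Statistica Sinica*, *25*, 831–851.

Yin, J., Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *The Annals of Applied Statistics*, *5*, 2630–2650.

Zhang, C.-H., Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, *76*, 217–242.
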